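\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tth}{\tilde\theta}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumptions}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title[A short proof of an HWI inequality]{A short proof of Mustapha's HWI inequality for granular media and application to log gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mustapha proved an HWI inequality for the granular media equation when the external potential is semiconvex, and uniformly convex outside a ball, while the interaction potential is even, convex, and uniformly convex on the ball of twice the radius. It compares two measures that share their center of mass, and its constant improves when both are symmetric. We obtain both constants from one short computation, in which the Hessian of the interaction is bounded below by a weight that produces no cross term. No transport map, density or growth condition is needed. The computation also proves Mustapha's inequality for one-dimensional log gases with bounded densities, without regularizing the measures. For the double-well quartic potential, at fixed center of mass and under a bound on second moments, it yields a larger constant.
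\end{abstract}
\maketitle

\section{Introduction}
\subsection{Granular media equation and HWI inequalities}
This note is about a functional inequality that controls the long-time behavior of the granular media equation
\[
\partial_t\mu=\nabla\cdot\Big[\mu\nabla\Big(\frac12V+W*\mu\Big)\Big].
\]
Here $V$ and $W$ are the external and the interaction potential on $\Rd$. The entropy and the dissipation of a probability measure $\mu$ are
\begin{align}
\Sigma(\mu)&=\frac12\int V(x)\,\mu(dx)+\frac12\iint W(x-y)\,\mu(dx)\mu(dy),\label{eq:entropy}\\
D(\mu)&=\int\Big|\frac12\nabla V+\nabla W*\mu\Big|^2\,d\mu.\label{eq:dissipation}
\end{align}
Let $\mathcal M_2$ be the set of probability measures with a finite second moment, equipped with the Wasserstein distance $W_2$. An HWI inequality, in the terminology of Otto and Villani \cite{OV}, is an estimate of the form
\begin{equation}\label{eq:hwi}
\Sigma(\rho_0)-\Sigma(\rho_1)\le\sqrt{D(\rho_0)}\,W_2(\rho_0,\rho_1)-\frac\lambda2W_2(\rho_0,\rho_1)^2.
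\end{equation}
Carrillo, McCann and Villani \cite{CMV} obtained it for convex potentials if $D^2V\ge2\lambda$, and also if $D^2W\ge\lambda$ and the centers of mass agree. Mustapha \cite{M} showed that the convexity may come from $W$ near the origin and from $V$ far from it, in the following sense.

\begin{assump}\label{assump}
The potentials $V$ and $W$ are of class $C^2$ and, for some $\alpha,\beta,\gamma,r>0$,
\begin{itemize}
\item[(A1)] $D^2V\ge-\beta$ everywhere, and $D^2V(x)\ge\alpha$ when $|x|\ge r$;
\item[(A2)] $D^2W\ge0$ everywhere, and $D^2W(x)\ge\gamma$ when $|x|\le2r$;
\item[(A3)] $W$ is even.
\end{itemize}
\end{assump}

Our purpose is to give a simpler proof of the main theorem of \cite{M}. A measure is called symmetric if it is invariant under $x\mapsto-x$.

\begin{thm}[{\cite[Theorem 1.2]{M}}]\label{thm:main}
Under Assumptions \ref{assump}, let $\rho_0,\rho_1\in\mathcal M_2$ have finite entropy, and put $P_r=\max_{i=0,1}\rho_i(\{|x|>r\})$. Then \eqref{eq:hwi} holds in each of the following cases.
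\begin{enumerate}[(a)]
\item The two measures have the same center of mass, and
\[
\lambda=\frac{\min(\alpha,2\gamma-\beta)}2-2\gamma P_r.
\]
\item Both measures are symmetric, and
\[
\lambda=\frac{\min\big(\alpha,2\gamma(1-2P_r)-\beta\big)}2.
\]
\end{enumerate}
\end{thm}

The evenness of $V$ and the standing growth conditions of \cite{M} are not needed.

The proof rests on one observation. If $b$ and $\tilde b$ indicate that the points $z$ and $\tilde z$ lie outside the ball of radius $r$, then (A2) gives
\[
D^2W(z-\tilde z)\ \ge\ \gamma(1-b)(1-\tilde b)\ \ge\ \gamma(1-b-\tilde b).
\]
The second step is the union bound. The last expression can be negative, but it is a sum of functions of a single point. At fixed center of mass, such a sum acts exactly like the Hessian of an external potential, so it can be added pointwise to $\frac12D^2V$.

\begin{rmk}\
\begin{enumerate}[(i)]
\item The proof in \cite{M} starts from Brenier's map and from the formulas of \cite{CMV} for the first two derivatives of $\Sigma$ along a geodesic. It restricts the interaction to the ball, which leaves a cross term. That term is moved to the exterior of the ball, estimated there, and absorbed by $V$. A further argument, based on the uniqueness of Brenier's map, treats case (b). Below, any optimal coupling will do, nothing is differentiated under an integral, and the cross term is zero in both cases.
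\item We keep from \cite{M} the distinction between the ball and its exterior, the bound $2P_r$ on the tail of the interpolated measure, and the use of oddness in case (b).
\item Integrating a pointwise Taylor expansion is the method of Cordero-Erausquin \cite{C}. It was applied to interaction energies in \cite{CGH}; see also \cite[Lemma 2.2]{AGK}. In the last two papers, a constant lower bound on $D^2W$ leads to a cross term that vanishes when the centers of mass agree, a fact also used in \cite{CMV}. What we add is the use of a non-constant lower bound with the same property.
\end{enumerate}
\end{rmk}

\subsection{Application to log gases}
For $d=1$ and $W=-\log|\cdot|$, the term $\nabla W*\mu$ in \eqref{eq:dissipation} stands for $-H\mu$, where $H\mu(x)=\mathrm{p.v.}\int(x-y)^{-1}\mu(dy)$ is the Hilbert transform. The next statement contains \cite[Theorem 1.6]{M}.

\begin{thm}\label{thm:log}
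Let $d=1$ and $W=-\log|\cdot|$, and let $V\in C^2(\R)$ satisfy (A1). Let $\rho_0,\rho_1\in\mathcal M_2$ have finite entropy, and let $\rho_0$ have a bounded density. Then \eqref{eq:hwi} holds in cases (a) and (b) of Theorem \ref{thm:main}, with $\gamma=1/(4r^2)$.
\end{thm}

To handle the singularity, \cite{M} smooths the measures, shortens the geodesic at both ends, cuts off space, and then removes the three approximations. The only limit that we take is the one defining the principal value. We use the known fact that monotone transport never meets the singularity, as in Blower \cite{B} and in Ledoux and Popescu \cite{LP}.

\subsection{Log gases with quartic potentials}
The same argument accepts other sums of one-point functions. A quadratic one gives the following result.

\begin{thm}\label{thm:quartic}
Let $d=1$, $W=-\log|\cdot|$ and $V(x)=\frac{x^4}4+c\frac{x^2}2$ with $c<0$. Let $\rho_0,\rho_1$ have finite entropy, the same center of mass, and second moments at most $M$, where $M\ge1/\sqrt3$. If $\rho_0$ has a bounded density, then \eqref{eq:hwi} holds with
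\[
\lambda=\frac c2+\frac1{2M}.
\]
\end{thm}

The moment bound in \cite[Theorem 1.9]{M} is $M=\frac12(-c+\sqrt{c^2+4})$. The HWI constants given there are $\frac c2+\frac1{32M}$ at fixed center of mass and $\frac c2+\frac1{4M}$ for symmetric measures. They are positive for $c>-\frac1{4\sqrt{17}}$ and $c>-\frac1{\sqrt6}$ respectively. For the same $M$, our constant is positive for $c>-\frac1{\sqrt2}$. We do not revisit the convergence theorems of \cite{M}, nor its HWI inequality for degenerately convex interactions.

Section \ref{sec:prelim} fixes the notation and states the classical facts that we use. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorems \ref{thm:log} and \ref{thm:quartic} in Section \ref{sec:log}. The appendix justifies one use of Fubini's theorem.

\section{Preliminaries and notations}\label{sec:prelim}
All our potentials are bounded below by $-C(1+|x|^2)$. A measure in $\mathcal M_2$ therefore has finite entropy exactly when both integrals in \eqref{eq:entropy} converge absolutely.

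We write $\xi=\frac12\nabla V+\nabla W*\rho_0$, so that $D(\rho_0)=\int|\xi|^2d\rho_0$. Under Assumptions \ref{assump}, we set $D(\rho_0)=\infty$ unless the integral $\nabla W*\rho_0$ converges absolutely $\rho_0$-almost everywhere. (If $W*\rho_0$ is finite near a point, this integral converges there and equals $\nabla(W*\rho_0)$, because difference quotients of a convex function are monotone.) Inequality \eqref{eq:hwi} is trivial when $D(\rho_0)=\infty$, so we assume from now on that $D(\rho_0)<\infty$.

There exists an optimal coupling of $\rho_0$ and $\rho_1$, that is, a random pair $(X,Y)$ with these marginals such that $\E|Y-X|^2=W_2(\rho_0,\rho_1)^2$; see \cite[Chapter 2]{V}. We fix one and put
\[
\theta=Y-X,\qquad Z_s=X+s\theta\quad(0\le s\le1).
\]
Let $(\tX,\tY)$ be an independent copy of $(X,Y)$. A tilde marks every quantity built from the copy.

In all our statements the centers of mass agree, so $\E\theta=0$. In case (b) we multiply $(X,Y)$ by an independent uniform sign. This changes neither the marginals nor the cost, and it makes the law of $(X,Y)$ symmetric.

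\begin{lem}\label{lem:int}
In the setting of Theorem \ref{thm:main}, with $D(\rho_0)<\infty$, the random variables $\nabla V(X)\cdot\theta$ and $\nabla W(X-\tX)\cdot\theta$ are integrable.
\end{lem}

This is obvious for compactly supported measures, and for potentials with bounded Hessians. The general case is checked in the appendix.

Two more facts are needed for log gases only.
\begin{itemize}
\item[(F1)] Optimal couplings are monotone: $(X-\tX)\cdot(Y-\tY)\ge0$ almost surely \cite[Chapter 2]{V}.
\item[(F2)] If $u\in L^2(\R)$, then $H_\epsilon u(x)=\int_{|x-y|>\epsilon}\frac{u(y)}{x-y}\,dy$ converges to $Hu$ in $L^2(\R)$ and almost everywhere as $\epsilon\to0$ \cite[Section 5.1]{G}.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: Taylor's formula.} The random $C^2$ function
\[
\varphi(s)=\tfrac12V(Z_s)+\tfrac12W(Z_s-\tZ_s)
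\]
satisfies $\E\varphi(0)=\Sigma(\rho_0)$ and $\E\varphi(1)=\Sigma(\rho_1)$. Since $\nabla W$ is odd, Lemma \ref{lem:int} and an exchange of the two copies give
\begin{equation}\label{eq:first}
\E\varphi'(0)=\E[\xi(X)\cdot\theta]\ge-\sqrt{D(\rho_0)}\,W_2(\rho_0,\rho_1).
\end{equation}
Take expectations in $\varphi(1)=\varphi(0)+\varphi'(0)+\int_0^1(1-s)\varphi''(s)\,ds$. Tonelli's theorem applies because $\varphi''\ge-\frac\beta2|\theta|^2$. Hence \eqref{eq:hwi} follows once we know that
\begin{equation}\label{eq:goal}
\E\varphi''(s)\ge\lambda\,\E|\theta|^2\qquad\text{for every }s\in[0,1].
\end{equation}

\emph{Step 2: a weight with no cross term.} Fix $s$, and let $b=1_{\{|Z_s|>r\}}$ and $q=\E b$. As $|Z_s|\le\max(|X|,|Y|)$, we have $q\le2P_r$. Put
\[
k=1-b-\tilde b+\sigma b\tilde b,\qquad\text{with $\sigma=0$ in case (a) and $\sigma=1$ in case (b).}
\]
Then $k\le(1-b)(1-\tilde b)$, so (A1) and (A2) give
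\begin{equation}\label{eq:pointwise}
\varphi''(s)\ge\frac{\alpha b-\beta(1-b)}2\,|\theta|^2+\frac\gamma2\,k\,|\theta-\tth|^2.
\end{equation}
By independence and $\E\theta=0$, we have $\E[k\,\theta\cdot\tth]=\sigma|\E[b\theta]|^2$. This is zero, because in case (b) the vector $b\theta$ is an odd function of the symmetric pair $(X,Y)$. Since $k$ is unchanged when the copies are exchanged, it follows that
\begin{equation}\label{eq:cancel}
\tfrac12\E\big[k\,|\theta-\tth|^2\big]=\E\big[k\,|\theta|^2\big].
\end{equation}
On the right, $\tilde b$ may be replaced by its mean $q$. The expectation of \eqref{eq:pointwise} thus reads
\[
\E\varphi''(s)\ge\Big(\gamma(1-q)-\frac\beta2\Big)\E\big[(1-b)|\theta|^2\big]+\Big(\frac\alpha2-(1-\sigma)\gamma q\Big)\E\big[b\,|\theta|^2\big].
\]
Both coefficients are at least $\lambda$, since $q\le2P_r$. This proves \eqref{eq:goal}.
\end{proof}

\section{Application to log gases}\label{sec:log}
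In this section $d=1$, $W=-\log|\cdot|$ and $\xi=\frac12V'-H\rho_0$. The function $\varphi$ is defined as before.

\subsection{HWI inequality}
\begin{proof}[Proof of Theorem \ref{thm:log}]
The entropies are finite, so $X-\tX$ and $Y-\tY$ are almost surely nonzero. By (F1) they have the same sign. Their convex combination $Z_s-\tZ_s$ therefore never vanishes, and $\varphi$ is almost surely $C^2$ on $[0,1]$. Away from the origin, $W''(x)=x^{-2}$ satisfies the bounds (A2) with $\gamma=1/(4r^2)$. The proof in Section \ref{sec:main} then applies unchanged, provided that we justify the equality in \eqref{eq:first}.

We have $\varphi'(0)=\frac12V'(X)\theta-\frac12R$, where
\[
R=\frac{\theta-\tth}{X-\tX}=\frac{Y-\tY}{X-\tX}-1\ge-1.
\]
Exchanging the copies gives, for every $\epsilon>0$,
\[
\E\big[R\,1_{\{|X-\tX|>\epsilon\}}\big]=2\,\E\big[H_\epsilon\rho_0(X)\,\theta\big].
\]
As $\epsilon\to0$, the left side tends to $\E R$, by monotone convergence for $R+1$. The density of $\rho_0$ is bounded, hence in $L^2(\R)$, and (F2) shows that $H_\epsilon\rho_0\to H\rho_0$ in $L^2(\rho_0)$. So $R$ is integrable and $\E R=2\,\E[H\rho_0(X)\theta]$. Finally $\frac12V'=\xi+H\rho_0$ belongs to $L^2(\rho_0)$, and we obtain $\E\varphi'(0)=\E[\xi(X)\theta]$.
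\end{proof}

\subsection{Confining quartic potential}
\begin{proof}[Proof of Theorem \ref{thm:quartic}]
The potential $V$ satisfies (A1) with $\beta=-c$ and $r$ large. By the preceding proof, Step 1 of Section \ref{sec:main} is valid, and it remains to show \eqref{eq:goal}. Finite entropy implies finite fourth moments, which makes the polynomial expressions below integrable.

Fix $s$ and let $f=(M-Z_s^2)/(2M^2)$. By convexity of the square, $\E Z_s^2\le M$, so $\E f\ge0$. The arithmetic-geometric mean inequality gives
\[
\frac1{(Z_s-\tZ_s)^2}\ge\frac1M-\frac{(Z_s-\tZ_s)^2}{4M^2}\ge f+\tilde f.
\]
Since $\E\theta=0$, the weight $k=f+\tilde f$ satisfies $\E[k\,\theta\tth]=0$, and hence \eqref{eq:cancel}. Therefore
\[
\E\varphi''(s)\ge\E\Big[\Big(\frac{3Z_s^2+c}2+f+\E f\Big)\theta^2\Big]\ge\Big(\frac c2+\frac1{2M}\Big)\E\theta^2,
\]
where the last step uses $3M^2\ge1$.
\end{proof}

\appendix
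\section{Proof of Lemma \ref{lem:int}}
\begin{proof}[Proof of Lemma \ref{lem:int}]
Being even and convex, $W$ is minimal at the origin. After adding a constant we may suppose that $W\ge0$. Let $m$ be the common center of mass. By Jensen's inequality, $\E W(X-m)\le\E W(X-\tX)<\infty$, and likewise $\E W(Y-m)<\infty$. Put $G=\nabla W(X-\tX)$. Since $W$ is nonnegative and lies above its tangent plane at $X-\tX$,
\begin{equation}\label{eq:tangent}
G\cdot u\le W(u)+G\cdot(X-\tX)\qquad\text{for all }u\in\Rd.
\end{equation}

The choice $u=m-\tX$ shows that $G\cdot(X-m)$ has the integrable lower bound $-W(\tX-m)$. By Tonelli's theorem and $D^2V\ge-\beta$,
\[
\E[G\cdot(X-m)]=\E\big[\big(\xi-\tfrac12\nabla V\big)(X)\cdot(X-m)\big]\le\E[\xi(X)\cdot(X-m)]+\tfrac\beta2\E|X-m|^2<\infty.
\]
Thus $G\cdot(X-m)$ is integrable. So is $G\cdot(m-\tX)$, which has the same law, and so is their sum $G\cdot(X-\tX)$. Now \eqref{eq:tangent} with $u=\pm(Y-m)$ shows that $G\cdot(Y-m)$ is integrable. The same follows for $G\cdot\theta$ by subtraction, and then for
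\[
\tfrac12\nabla V(X)\cdot\theta=\xi(X)\cdot\theta-\E[G\cdot\theta\mid X,Y].\qedhere
\]
\end{proof}

\end{document}
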